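\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tk}[1]{[\![#1]\!]}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{$\ell_1$ penalties can fill the core in\\ sparse nonnegative Tucker decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse nonnegative Tucker decomposition (NTD) puts $\ell_1$ penalties on the core tensor and the factor matrices. When all penalty parameters are positive, Xu's alternating proximal gradient method (APG) converges to a stationary point. This paper shows that no general guarantee of a sparse core can be added to that result, even if the problem is solved globally. For each order $N\ge3$ we give a sum of $R$ rank-one tensors of unit $\ell_1$ norm, which therefore has an exact core with $R$ nonzeros. For all positive parameters and all core dimensions at least $R$, every global minimizer with $\ell_1$ fitting error $\eps$ has at least $(1-12N\eps-4N/\sqrt R)R^N$ nonzeros in its core. For an $R\times\cdots\times R$ core this is asymptotically the worst possible. Three further results concern that core size. For a reweighted tensor and small parameters, APG started at the sparse decomposition converges to a core with at least $R^N-2NR^2$ nonzeros. A similar bound holds for sufficiently accurate global minimizers with an $\ell_q^q$ penalty on the core and $\ell_p^p$ penalties on the factors, $0<q\le\min(1,p)$. It applies whenever the data consist of $R-1$ disjoint parts that leave a row of each mode uncovered, plus a sufficiently faint positive rank-one background. Finally, for every tensor with $R$ positive, linearly independent CP factors in each mode, every sufficiently accurate local minimizer of the $\ell_1$ model has at least $2^{(N-1)(1-1/R)}$ nonzeros in its core.
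\end{abstract}

\section{Introduction}
A \emph{Tucker decomposition} writes an $N$th-order tensor as the product of a core tensor and $N$ factor matrices. Each entry of the core records an interaction among $N$ columns, one from each factor matrix. With $R$ columns per mode there are $R^N$ possible interactions, and the decomposition is easiest to interpret when few of them occur. The simplest case is a superdiagonal core, which has $R$ nonzeros and gives a CANDECOMP/PARAFAC (CP) decomposition.

Sparse nonnegative Tucker decomposition (NTD) seeks a simple core by $\ell_1$ regularization. Xu \cite{xu} solved this model with an alternating proximal gradient method (APG), proved convergence to a stationary point when all penalty parameters are positive, and observed sparse cores in experiments. This paper asks whether the observation can be made part of the theorem. If the data have an exact superdiagonal core, must an accurate solution have a sparse core, at least for well chosen parameters and a good starting point? We show that it can be almost completely dense.

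\subsection{Related work}
Algorithms for sparse NTD include multiplicative updates \cite{morup}, APG \cite{xu}, and versions of APG with more general updating orders \cite{xuyin}. The convergence results in \cite{xu,xuyin} concern stationarity and do not bound the support of the limit. Zhou, Cichocki, Zhao and Xie \cite{zhou} regard the superdiagonal core as the ideal case and suggest ridge penalties on the factors as a way to obtain a sparser core. Hood and Schein \cite{hood} constrain the number of nonzeros in the core directly.

The closest work is that of Cohen and Leplat \cite{cohen}, which extends an observation of Papalexakis, Sidiropoulos and Bro \cite{papa}. For scale-invariant models with homogeneous penalties, they show that the penalties are balanced at a minimizer and that only a weighted product of the parameters matters. For matrix and CP models they identify the resulting implicit penalty as a group penalty on the rank-one terms, and they apply their algorithms to sparse NTD. Our reduction \eqref{eq:P} and Lemma~\ref{lem:exchange}(a) are instances of these known principles. The move used in Lemma~\ref{lem:exchange}(b), subtracting one column from another whose support contains it, is a standard obstruction to uniqueness in nonnegative matrix factorization \cite{huang}. Gillis \cite{gillis} uses similar subtractions to obtain sparser factors.

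Recovery results exist for other models. Saha, Barbarino and Gillis \cite{saha} identify sufficiently scattered Tucker factors by volume minimization, and Mu \cite{mu} studies matrix tri-factorization with random sparse factors. We know of no earlier published lower bound on the number of nonzeros in the core returned by penalized NTD.

\subsection{Overview of the model}
\textbf{Notation.} We follow \cite{kolda} for fibers, slices, matricizations and mode products. We write $[R]=\{1,\dots,R\}$, use $\circ$ for the outer product, and let $e_r$ be a coordinate vector. Norms are entrywise, and $\|\cC\|_0$ is the number of nonzeros of $\cC$. A vector is \emph{positive} if all its entries are. For a core $\cC\in\mathbb R_+^{R_1\times\cdots\times R_N}$ and matrices $A_n\in\mathbb R_+^{I_n\times R_n}$ with columns $a_{n,j}$, put
\[
\cX=\tk{\cC;A}=\cC\times_1A_1\cdots\times_NA_N=\sum_{\bj}c_{\bj}\;a_{1,j_1}\circ\cdots\circ a_{N,j_N}.
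\]
We call the summands the \emph{terms} of the decomposition. The problem is
\begin{equation}\label{eq:ntd}
\min_{\cC\ge0,\ A\ge0}\ F(\cC,A)=f(\cX)+\lambda_c\|\cC\|_1+\sum_{n=1}^N\lambda_n\|A_n\|_1 .
\end{equation}
Unless stated otherwise, $f(\cX)=\frac12\|\cX-\cM\|_F^2$ for a given tensor $\cM$, as in \cite{xu}. \emph{Throughout, $N\ge3$ and all of $\lambda_c,\lambda_1,\dots,\lambda_N$ are positive.} A feasible point is \emph{stationary} if $F$ has nonnegative derivative in every feasible direction.

Let $\lambda=(\lambda_c\lambda_1\cdots\lambda_N)^{1/(N+1)}$. In the variables $(\lambda_c/\lambda)\cC$ and $(\lambda_n/\lambda)A_n$, the tensor $\cX$ and all supports are unchanged, and the objective becomes
\begin{equation}\label{eq:P}
f(\cX)+\lambda P(\cC,A),\qquad P(\cC,A)=\|\cC\|_1+\sum_n\|A_n\|_1 .
\end{equation}
Stationary points and local and global minimizers correspond under this change. We always use these rescaled variables.

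\subsection{Contributions}
Our basic example is the $R\times\cdots\times R$ tensor
\begin{equation}\label{eq:M}
\cM_\eta=\sum_{r=1}^{K}e_r^{\circ N}+\eta\,v^{\circ N},\qquad K=R-1,\quad v=\tfrac1R(1,\dots,1)^\top,\quad 0<\eta\le1 .
\end{equation}
We call its first $K$ summands \emph{spikes} and the last one the \emph{background}. It has a superdiagonal core and invertible factor matrices with $2R-1$ nonzeros each.

For $\eta=1$, every global minimizer with $\ell_1$ error $o(1)$ has at least $(1-o(1))R^N$ nonzeros in its core, as $R\to\infty$ with $N$ fixed. This holds for all positive parameters and all $R_n\ge R$, and it persists with missing values and noise. For $\eta=(N+1)^{-N-1}$ and small $\lambda$, APG started at the sparse decomposition converges to a core with at most $2NR^2$ zeros.

We give two extensions. The first treats sufficiently accurate global minimizers for a family of power penalties, when the data consist of disjoint parts on a faint background. The second treats accurate local minimizers of \eqref{eq:ntd} for all tensors with positive, linearly independent CP factors, and gives a bound that is exponential in $N$.

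\subsection{Outline}
Section~\ref{sec:main} explains the mechanism and states the results for \eqref{eq:M}. Section~\ref{sec:missing} covers missing values and noise, Section~\ref{sec:ext} gives the extensions, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Dense cores in sparse nonnegative Tucker decomposition}\label{sec:main}

\subsection{What the penalty measures}\label{sec:pen}
Write $a_{n,j}=s_{n,j}b_{n,j}$, where $s_{n,j}=\|a_{n,j}\|_1$ and $b_{n,j}$ is a probability vector. For a zero column take $b_{n,j}=e_1$. Define the \emph{normalized core} $\cG$ and its slice sums by
\[
g_{\bj}=c_{\bj}\prod_ns_{n,j_n},\qquad m_{n,j}=\sum_{\bj:\,j_n=j}g_{\bj}.
\]
Then $\cX=\tk{\cG;B}$ and $\|\cX\|_1=\|\cG\|_1$. Let $P^*(\cG)$ be the infimum of $P$ over all pairs with normalized core $\cG$.

\begin{proposition}\label{prop:pen}
For every $\cG\ge0$,
\begin{equation}\label{eq:pen}
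\|\cG\|_1+\sum_{n,j}m_{n,j}(2-m_{n,j})\ \le\ P^*(\cG)\ \le\ \frac{N+1}{N}\sum_{n,j}m_{n,j}^{1/(N+1)} .
\end{equation}
The upper bound is an equality if $\cG$ is superdiagonal.
\end{proposition}

\begin{proof}
Columns and slices with $m_{n,j}=0$ can be set to zero, so we omit them. Since $1/x\ge1-\log x$, we have $c_{\bj}\ge g_{\bj}(1-\sum_n\log s_{n,j_n})$. Hence
\[
P\ge\|\cG\|_1+\sum_{n,j}(s_{n,j}-m_{n,j}\log s_{n,j}).
\]
The lower bound follows from $s-m\log s\ge m-m\log m\ge m(2-m)$. For the upper bound, choose $s_{n,j}=m_{n,j}^{1/(N+1)}$ and use $\prod_ns_{n,j_n}^{-1}\le\frac1N\sum_ns_{n,j_n}^{-N}$. If $\cG$ is superdiagonal, the matching lower bound is the sum over $r$ of the inequalities $c_{r\cdots r}+\sum_ns_{n,r}\ge(N+1)g_{r\cdots r}^{1/(N+1)}$.
\end{proof}

\begin{remark}
Among normalized cores with the same slice sums, a superdiagonal core thus has the \emph{largest} optimally scaled penalty. If the core is $R\times\cdots\times R$ and all slice sums equal one, then $P^*=(N+1)R$ whatever its support. The penalty rewards moving mass into fewer slices, and this can increase the number of nonzeros.
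\end{remark}

The next lemma is a local form of this preference.

\begin{lemma}\label{lem:exchange}
Let $f$ be differentiable and let $(\cC,A)$ be stationary for \eqref{eq:P}.
\begin{itemize}
\item[(a)] The $j$th mode-$n$ slice of $\cC$ has $\ell_1$ norm $s_{n,j}$.
\item[(b)] If $j\ne k$ and $\emptyset\ne\supp a_{n,j}\subseteq\supp a_{n,k}$, then $s_{n,j}\le s_{n,k}$. At a local minimizer the inequality is strict, so each $A_n$ then has at most one positive column.
\end{itemize}
\end{lemma}

\begin{proof}
Multiplying $a_{n,j}$ by $t$ and dividing its slice by $t$ preserves $\cX$. Differentiating at $t=1$ gives (a). For (b), replace $a_{n,k}$ by $a_{n,k}-ta_{n,j}$ and add $t$ times slice $k$ to slice $j$. This is feasible for small $t\ge0$ and preserves $\cX$. By (a), it changes $P$ by exactly $t(s_{n,k}-s_{n,j})$, so $s_{n,j}\le s_{n,k}$. If equality held at a local minimizer, the new point would also be a local minimizer for small $t>0$. But it violates (a) at index $k$.
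\end{proof}

\subsection{Global minimizers}
The superdiagonal decomposition of $\cM_1$ has penalty at least $(N+1)R$. For large $R$ it is cheaper, by about $N$, to use diagonal factors and a rescaled copy of $\cM_1$ itself as the core. The following theorem shows that no accurate minimizer is much sparser than this trivial decomposition. Its proof is in Appendices~\ref{app:spill} and~\ref{app:global}.

\begin{theorem}\label{thm:global}
Let $R\ge2$, $\cM=\cM_1$, and $R_n\ge R$ for all $n$. Let $(\cC,A)$ be a global minimizer of \eqref{eq:ntd} for any positive parameters, and put
\[
\eps=\|\cX-\cM_1\|_1,\qquad \rho=12N\eps+\frac{4N}{\sqrt R}.
\]
Then
\[
\|\cC\|_0\ge(1-\rho)R^N .
\]
Moreover, if $\cC'$ is obtained from $\cC$ by keeping any $k$ entries and setting the rest to zero, then
\[
\|\tk{\cC';A}-\cM_1\|_1\ge1-\rho-k/R^N .
\]
\end{theorem}

\begin{remark}
Each summand of $\cM_1$ has $\ell_1$ norm one, so $\eps$ is the error relative to one summand. Some dependence on $\eps$ is necessary, since the minimizer is zero for large $\lambda$. Comparison with the superdiagonal decomposition gives $\frac12\|\cX-\cM_1\|_F^2\le\lambda(N+1)R$, and hence $\eps^2\le2\lambda(N+1)R^{N+1}$. Thus $\eps\to0$ as $\lambda\to0$. For $R_n=R$ and fixed $N$, the worst-case number of nonzeros returned on data with a superdiagonal core is therefore $(1-o(1))R^N$ as $R\to\infty$. By the second inequality, thresholding such a core to $o(R^N)$ entries gives an error of at least $1-o(1)$, about as much as discarding a whole summand.
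\end{remark}

\subsection{The limit of APG}
One might hope that a local method keeps a sparse decomposition once it has one. We recall Algorithm~1 of \cite{xu}. It visits the blocks in the order $\cC,A_1,\cC,A_2,\dots,\cC,A_N$. A block $Z$ with parameter $\lambda_Z$ is updated by
\[
\hat Z=Z+\omega(Z-Z_{\rm prev}),\qquad Z_{\rm new}=\max\Big(0,\ \hat Z-\tfrac1L\big(\nabla_Zf|_{\hat Z}+\lambda_Z\big)\Big),
\]
where $L$ is a Lipschitz constant of the block gradient and initially $Z_{\rm prev}=Z$. A pair of updates that increases $F$ is redone with $\omega=0$, so $F$ is nonincreasing.

The convergence theorem in \cite[Section~2.5]{xu} assumes that all parameters are positive, that all $L$ lie in a compact subset of $(0,\infty)$, and that $0\le\omega\le\delta_\omega\sqrt{L_{\rm prev}/L}$ for a constant $\delta_\omega<1$. It concludes that the iterates converge to a stationary point.

\begin{theorem}\label{thm:apg}
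Let $R\ge3$, $R_n=R$, $h=1/(N+1)$, $\eta=h^{N+1}$ and $\cM=\cM_\eta$. Suppose
\[
\lambda\le\frac{\eta^2}{8(N+1)R^{3N+1}} .
\]
Run APG, under the assumptions just stated, from the exact decomposition whose rescaled variables are
\[
\cC^0=\diag(1,\dots,1,h),\qquad A_n^0=[e_1,\dots,e_K,hv].
\]
Then the limit satisfies $\|\cC\|_0\ge R^N-2NR^2$.
\end{theorem}

\begin{remark}
The proof, in Appendix~\ref{app:apg}, uses only that the method does not increase $F$, preserves the symmetry among the spikes, and converges to a stationary point. The conclusion therefore holds for any updating order and extrapolation rule with these properties.
\end{remark}

\section{Dense cores with missing values and noise}\label{sec:missing}
The model with missing values in \cite{xu} replaces $f$ by $\frac12\|\mathcal P_\Omega(\cX-\cM)\|_F^2$, where $\mathcal P_\Omega$ keeps the observed entries. One may also use a divergence in place of least squares, or observe a perturbed tensor. In all these cases an accurate reconstruction of $\cM_1$ still has a dense core.

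\begin{theorem}\label{thm:loss}
In Theorem~\ref{thm:global}, let $f$ be any real-valued function, and keep $\eps=\|\cX-\cM_1\|_1$. If $f$ attains its minimum at $\cM_1$, both conclusions hold unchanged. For arbitrary $f$, they hold with
\[
\rho=14N\eps^{1/(N+1)}+\frac{4N}{\sqrt R}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:global}. The second case applies to least squares with any data tensor near $\cM_1$. For large $R$ and small $\lambda$, the failure thus occurs on an open set of data.

\section{Extensions}\label{sec:ext}

\subsection{Other penalties}
Natural remedies are a ridge penalty on the factors or a concave penalty on the core. Both are instances of
\begin{equation}\label{eq:pq}
\min_{\cC\ge0,\ A\ge0}\ f(\cX)+\lambda_c\|\cC\|_q^q+\sum_n\lambda_n\|A_n\|_p^p,\qquad 0<q\le\min(1,p),\quad p<\infty .
\end{equation}
We also allow more general data. For each $n$, let $u_{n,1},\dots,u_{n,K}\in\mathbb R_+^{I_n}$ be nonzero vectors with pairwise disjoint supports whose union is not all of $[I_n]$. Let $v_n$ be positive, let $w_r>0$, and put
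\begin{equation}\label{eq:parts}
\cT_\eta=\sum_{r=1}^Kw_r\,u_{1,r}\circ\cdots\circ u_{N,r}+\eta\,v_1\circ\cdots\circ v_N .
\end{equation}

\begin{theorem}\label{thm:pq}
Let $R_n=R=K+1\ge2$ for all $n$. There is $\eps_0>0$, depending only on $p,q$ and on $w_r,u_{n,r},v_n$, with the following property. If $0<\eta\le\eps_0$ and $f$ attains its minimum at $\cT_\eta$, then, for any positive parameters, every global minimizer of \eqref{eq:pq} with $\|\cX-\cT_\eta\|_F\le\eps_0\eta$ satisfies
\[
\|\cC\|_0\ge R^N-N(R-1)^2 .
\]
\end{theorem}

\begin{remark}
For least squares and fixed $\eta$, the accuracy condition holds for all small enough parameters. The proof, in Appendix~\ref{app:pq}, shows why the core fills. A minimizer removes from $v_n$ as much of each $u_{n,r}$ as nonnegativity allows, up to an error that vanishes with $\eps_0$. The background then needs all $R$ columns in every mode.
\end{remark}

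\subsection{Local minimizers for positive factors}
For the $\ell_1$ model, an exponential lower bound needs neither a background nor global optimality. Let
\[
\cM=\sum_{r=1}^Rw_r\,u_{1,r}\circ\cdots\circ u_{N,r},\qquad R\ge2,\quad w_{\min}=\min_rw_r>0,
\]
where, for each $n$, the $u_{n,r}$ are distinct positive vectors of unit Euclidean norm. Choose $\theta\in(0,\pi/2)$ so that all their entries are at least $\sin\theta$ and any two of them in the same mode make an angle of at least $2\theta$.

\begin{theorem}\label{thm:local}
Let $(\cC,A)$ be a local minimizer of \eqref{eq:ntd}, for any differentiable $f$ and any positive parameters.
\begin{itemize}
\item[(a)] For any core size, $\|\cX-\cM\|_F\le w_{\min}/2$ implies
\[
\|\cC\|_0\ge\Big(\frac{w_{\min}}{3\sum_rw_r}\Big)^2(\cos\theta)^{-2N(1-1/R)} .
\]
\item[(b)] Suppose that $u_{n,1},\dots,u_{n,R}$ are linearly independent and $R_n=R$ for each $n$. There is $\eps_0>0$, depending only on $\cM$, such that $\|\cX-\cM\|_F\le\eps_0$ implies
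\[
\|\cC\|_0\ge2^{(N-1)(1-1/R)} .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:local}. These bounds are informative for high orders, whereas the earlier ones are informative already for $N=3$.

\section{Conclusions}\label{sec:concl}
With all parameters positive, which is the setting of Xu's convergence theorem, sparse NTD can return $(1-o(1))R^N$ core entries on data that need only $R$. The cause lies in the model: its penalty prefers to concentrate mass in few slices, even at the price of many more nonzeros. Our examples use factor columns with nested supports, and our proofs use that the factors are penalized. They do not exclude recovery under further assumptions on the factors. They also do not cover normalized columns, or the variant in \cite{xu} that sets $\lambda_n=0$ and bounds the entries of $A_n$.

\appendix

\section{Two estimates for the basic example}\label{app:spill}
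Let $(\cC,A)$ be any feasible pair with $I_n=R$, and use the notation of Section~\ref{sec:pen}. Put
\[
\eps=\|\cX-\cM_\eta\|_1,\qquad \delta=\eta K^2R^{-N}+\eps,\qquad \kappa=\eta/R+\eps .
\]
Since $N\ge3$, we have $\delta\le\kappa$. Split each slice sum as
\[
t_{n,j}=m_{n,j}\max_ib_{n,j}(i),\qquad d_{n,j}=m_{n,j}-t_{n,j},\qquad\text{and let}\quad D=\sum_{n,j}d_{n,j}.
\]
Fix a row attaining the maximum and call it the \emph{top row} of the column. Thus $d_{n,j}$ is the mass that the column sends to its other rows. A small $D$ forces a dense core.

\begin{lemma}\label{lem:count}
If $\cC'$ keeps $k$ entries of $\cC$ and is zero elsewhere, then
\[
\|\tk{\cC';A}-\cM_\eta\|_1\ge\eta(1-k/R^N)-D .
\]
In particular, $\eta(1-\|\cC\|_0/R^N)\le\eps+D$.
\end{lemma}

\begin{proof}
Assign to each $\bj$ the data index formed by the top rows of its $N$ columns. By the union bound, term $\bj$ puts mass at most $g_{\bj}\sum_n(1-\max_ib_{n,j_n}(i))$ on all other data indices. These bounds sum to $D$. Hence $\tk{\cC';A}$ has mass at most $D$ outside a set of at most $k$ indices, while $\cM_\eta$ has mass at least $\eta(1-k/R^N)$ outside that set.
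\end{proof}

To bound $D$, consider the measure $\mu(\bi,\bj)=g_{\bj}\prod_nb_{n,j_n}(i_n)$, whose marginals are $\cX$ and $\cG$. The \emph{spike indices} are $(r,\dots,r)$ for $r\le K$. Define
\[
S_n(r,j)=\mu\{\bi=(r,\dots,r),\ j_n=j\}\quad(r\le K),\qquad S_n(R,j)=0,\qquad \sigma_{n,j}=\sum_rS_n(r,j).
\]
We have $\mu\{i_n=i,\ j_n=j\}=m_{n,j}b_{n,j}(i)$. In any one slice of $\cX$, the indices other than spike indices carry mass at most $\kappa$. Therefore
\begin{equation}\label{eq:basic}
S_n(i,j)\le m_{n,j}b_{n,j}(i)\le S_n(i,j)+\kappa,\qquad\text{and also}\quad \sum_j\sigma_{n,j}\ge K-\eps .
\end{equation}
Call column $j$ of $A_n$ \emph{active} if $\sigma_{n,j}\ge\kappa$.

\begin{lemma}\label{lem:active}
For each $n$, $\ \sum_{j\ \mathrm{active}}d_{n,j}\le2\delta$.
\end{lemma}

\begin{proof}
For $r\le K$, let $E_r$ be the set of data indices with $i_n\ne r$ and $i_l=r$ for all $l\ne n$. These sets are disjoint, contain no spike index, and have $K^2$ elements in total. Their $\cX$-mass is thus at most $\delta$. If $S_n(r,j)>0$, then
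\[
\mu\{\bi\in E_r,\ j_n=j\}=S_n(r,j)\,\frac{1-b_{n,j}(r)}{b_{n,j}(r)}\ge S_n(r,j)\,\frac{d_{n,j}}{t_{n,j}} .
\]
Summing over $r$ and active $j$ gives $\sum_{j\ \mathrm{active}}\sigma_{n,j}d_{n,j}/t_{n,j}\le\delta$. For active $j$, \eqref{eq:basic} gives $t_{n,j}\le\sigma_{n,j}+\kappa\le2\sigma_{n,j}$.
\end{proof}

\section{Proof of Theorems \ref{thm:global} and \ref{thm:loss}}\label{app:global}
In this appendix $\eta=1$.

\subsection{A small penalty leaves little mass in inactive columns}

\begin{lemma}\label{lem:D}
If $\kappa\le1/12$ and $P(\cC,A)\le(N+1)K+1+\tau$, then
\[
\eps+D\le\tfrac{12}{11}\tau+12N\eps+10N/R .
\]
\end{lemma}

\begin{proof}
Put $\Delta_n=\sum_j\big(m_{n,j}(2-m_{n,j})-\sigma_{n,j}\big)$. The lower bound in \eqref{eq:pen}, together with $\|\cG\|_1\ge K+1-\eps$ and \eqref{eq:basic}, gives
\begin{equation}\label{eq:Delta}
\sum_n\Delta_n\le\tau+(N+1)\eps .
\end{equation}
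Fix $n$ and omit it from the column quantities. Expanding shows that
\begin{equation}\label{eq:split}
\Delta_n=\sum_jm_j(1-\sigma_j)+\sum_j(m_j-\sigma_j)(1-m_j).
\end{equation}

We first bound the second sum. The numbers $m_j-\sigma_j$ are nonnegative. Their total is the mass of $\cX$ off the spike indices, which is at most $1+\kappa$. Hence an inactive column has $m_j\le1+2\kappa$. Every slice of $\cX$ has mass at most $1+\kappa$, so $t_j\le1+\kappa$. By Lemma~\ref{lem:active}, an active column has $m_j=t_j+d_j\le1+3\kappa$. The second sum in \eqref{eq:split} is therefore at least $-3\kappa(1+\kappa)$.

The negative summands of the first sum come from columns with $\sigma_j>1$, which are active. If $r_j$ is the top row, \eqref{eq:basic} gives $\sigma_j\le S(r_j,j)+d_j$. The function $(x-1)_+=\max(x-1,0)$ is superadditive on $[0,\infty)$, and $\sum_jS(r,j)=x_{r\cdots r}$ for $r\le K$. Hence
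\[
\sum_j(\sigma_j-1)_+\le\sum_{r\le K}(x_{r\cdots r}-1)_++2\delta\le KR^{-N}+\eps+2\delta\le3\kappa .
\]
So the first sum in \eqref{eq:split} is at least $(1-\kappa)\sum_{j\ \mathrm{inactive}}m_j-3\kappa(1+3\kappa)$. Combining the two bounds,
\[
(1-\kappa)\sum_{j\ \mathrm{inactive}}m_j\le\Delta_n+6\kappa+12\kappa^2\le\Delta_n+7\kappa .
\]
Using $d_j\le m_j$ for inactive columns and Lemma~\ref{lem:active} for active ones, we get $\sum_jd_j\le\frac{12}{11}\Delta_n+10\kappa$. Now sum over $n$, apply \eqref{eq:Delta}, and use $1+\frac{12}{11}(N+1)+10N\le12N$ for $N\ge3$.
\end{proof}

\subsection{Comparison with the trivial decomposition}
All claims are trivial if $\rho\ge1$. For either definition of $\rho$, we may thus assume $\sqrt R>4N\ge12$ and $\eps<1/36$. In particular $\kappa<1/12$.

For $R^{-1/2}\le s\le1$, take every factor matrix to be $\diag(1,\dots,1,s)$, padded with zero columns if $R_n>R$. Any nonnegative tensor is represented exactly by the core obtained by dividing each of its entries by $s$ once for every index equal to $R$. For $\cM_1$ the resulting penalty is
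\begin{equation}\label{eq:triv}
K+\Big(\frac KR+\frac1{Rs}\Big)^N+N(K+s)\ \le\ (N+1)K+1+\frac{1.2N}{\sqrt R}+Ns .
\end{equation}
Here we used $e^x\le1+1.2x$ on $[0,1/4]$.

Suppose $f$ is minimized at $\cM_1$. A global minimizer then has no larger penalty than any exact decomposition of $\cM_1$. Taking $s=R^{-1/2}$, we can apply Lemma~\ref{lem:D} with $\tau=2.2N/\sqrt R$. Since $10N/R\le N/\sqrt R$, it gives $\eps+D\le12N\eps+4N/\sqrt R$.

For arbitrary $f$, a global minimizer has no larger penalty than any decomposition of its own $\cX$. Let $\xi=\eps^{1/(N+1)}$ and $s=R^{-1/2}+\xi$, which is below one because $\rho<1$. Representing $\cX$ in place of $\cM_1$ adds at most $\eps s^{-N}\le\xi$ to \eqref{eq:triv}. Lemma~\ref{lem:D} with $\tau=2.2N/\sqrt R+(N+1)\xi$ gives $\eps+D\le14N\xi+4N/\sqrt R$.

In both cases $\eps+D\le\rho$, and Lemma~\ref{lem:count} gives both conclusions. \qed

\section{Proof of Theorem \ref{thm:apg}}\label{app:apg}
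Let $(\cC,A)$ be the limit, and use the notation of Appendix~\ref{app:spill}. The limit is stationary, and its objective value is at most the initial value $\lambda(N+1)(K+h)$. Hence $P\le(N+1)(K+h)$ and $\eps^2\le2\lambda(N+1)R^{N+1}$. The bound on $\lambda$ gives
\begin{equation}\label{eq:small}
\eps\le\tfrac12\eta R^{-N},\qquad \delta\le\eta(K^2+\tfrac12)R^{-N}\le\eta R^{2-N},\qquad \kappa\le2\eta/R\le\eta\le\tfrac1{256}.
\end{equation}

Let a permutation of $[K]$ act simultaneously on all indices of the data, the core and the factors. It fixes $\cM_\eta$ and the starting point, and it commutes with every update. So it fixes the limit. In mode $n$, the first $K$ columns therefore have a common norm $s_n$ and common values of $m_{n,r}$, $d_{n,r}$ and $\sigma_{n,r}$. Moreover, the first $K$ entries of $a_{n,R}$ are equal. We show that they vanish.

\emph{Step 1: the first $K$ columns are active.} By symmetry, $S_n(r,R)=\sigma_{n,R}/K$ for each $r\le K$. Since $K\ge2$, \eqref{eq:basic} gives $d_{n,R}\ge\sigma_{n,R}/2$. If the last column is active, Lemma~\ref{lem:active} gives $\sigma_{n,R}\le4\delta$. Thus $\sigma_{n,R}\le4\kappa$ in any case. For $r\le K$ it follows that $\sigma_{n,r}\ge1-5\kappa/K\ge3/4$. These columns are active, and so
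\begin{equation}\label{eq:heavy}
m_{n,r}\ge3/4,\qquad d_{n,r}\le2\delta/K\qquad(r\le K).
\end{equation}

\emph{Step 2: $s_{n,R}<s_n$ for all $n$.} Lemma~\ref{lem:exchange}(a) gives $\|A_n\|_1=\|\cC\|_1=P/(N+1)$. Hence $Ks_n+s_{n,R}\le K+h$, and $s_n\le1+h/K$. Suppose the claim fails, say for $n=1$. Then $s_1\le(1+h/K)K/(K+1)$.

The mass of $\cG$ on $[K]^N$ is at least $K-\eps-\sum_n\sigma_{n,R}\ge K-(4N+1)\kappa$. It equals $\prod_ns_n$ times the mass of $\cC$ on $[K]^N$, and the latter is at most $Ks_1$ by Lemma~\ref{lem:exchange}(a). Therefore
\[
1-\frac{(4N+1)\kappa}K\le\Big(1+\frac hK\Big)^{N+1}\Big(\frac K{K+1}\Big)^2\le e^{\frac1K-\frac2{K+1}}\le e^{-\frac1{3K}}\le1-\frac1{4K}.
\]
This is impossible, because $(4N+1)\kappa\le(4N+1)(N+1)^{-N-1}\le13/256$.

\emph{Step 3: $a_{n,R}(R)>0$ for all $n$.} For $r\le K$ we have $t_{n,r}\ge3/4-\delta>\kappa$. By \eqref{eq:basic}, the top row of column $r$ is not $R$. Hence \eqref{eq:heavy} gives
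\[
b_{n,r}(R)\le d_{n,r}/m_{n,r}\le8\delta/(3K)\le4\delta/R .
\]
Suppose, say, that $a_{1,R}(R)=0$. Then terms with $j_1=R$ do not contribute to $x_{R\cdots R}$. The slice $i_2=R$ of $\cX$ has mass at most $\kappa$, so
\[
x_{R\cdots R}\le\frac{4\delta}R\sum_{\bj}g_{\bj}\,b_{2,j_2}(R)\le\frac{4\delta\kappa}R\le8\eta^2R^{-N}<\tfrac12\eta R^{-N}.
\]
This contradicts the bound on $\eps$ in \eqref{eq:small}.

\emph{Step 4: counting.} If the first $K$ entries of $a_{n,R}$ were nonzero, the column would be positive by Step~3. Lemma~\ref{lem:exchange}(b) would then contradict Step~2. So $a_{n,R}$ is a multiple of $e_R$, and $d_{n,R}=0$. By \eqref{eq:heavy}, $D\le2N\delta$. Lemma~\ref{lem:count} and \eqref{eq:small} now give
\[
R^N-\|\cC\|_0\le\tfrac12+2N\big(K^2+\tfrac12\big)\le2NR^2 ,
\]
as claimed. \qed

\section{Proof of Theorem \ref{thm:pq}}\label{app:pq}
Rescaling the blocks as in \eqref{eq:P} makes the penalty a positive multiple of
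\[
P=\|\cC\|_q^q+\sum_n\|A_n\|_p^p .
\]
Fix a row $\nu_n$ outside all $\supp u_{n,r}$, and let $\nu=(\nu_1,\dots,\nu_N)$. Absorbing constants into $w_r$ and $\eta$, assume $\|u_{n,r}\|_p=1$ and $v_n(\nu_n)=1$. Let $Q_r=\prod_n\supp u_{n,r}$.

If the theorem fails, there is a sequence of global minimizers violating the conclusion, with $\eta\to0$ and $\cX=\cT_\eta+o(\eta)$. All asymptotic notation refers to this sequence, and we pass to subsequences freely. Optimality is used only through the fact that $P$ is at most the penalty of any exact decomposition of $\cT_\eta$.

Put $\gamma=(1/q+N/p)^{-1}<1$. By the weighted arithmetic-geometric mean inequality, there is $\Gamma>0$ such that
\begin{equation}\label{eq:amgm}
c^q+\sum_ns_n^p\ge\Gamma\Big(c\prod_ns_n\Big)^\gamma\qquad(c,s_1,\dots,s_N\ge0),
\end{equation}
with equality when $qc^q=ps_1^p=\dots=ps_N^p$. Let $P_0=\Gamma\sum_rw_r^\gamma$.

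\subsection{An upper bound on the penalty}
Define
\[
z_{n,r}=\min_{i\in\supp u_{n,r}}\frac{v_n(i)}{u_{n,r}(i)}>0,\qquad y_n=v_n-\sum_rz_{n,r}u_{n,r}\ge0,\qquad z_n=(z_{n,1},\dots,z_{n,K},1)^\top .
\]
With factors $[u_{n,1},\dots,u_{n,K},y_n]$, the tensor $\cT_\eta$ has the core $\diag(w_1,\dots,w_K,0)+\eta\,z_1\circ\cdots\circ z_N$. Rescale the columns so that \eqref{eq:amgm} is an equality for each $w_ru_{1,r}\circ\cdots\circ u_{N,r}$ and for $\eta\,y_1\circ\cdots\circ y_N$. The last columns then have norm of order $\eta^{\gamma/p}$, and the core entry at $(R,\dots,R)$ has order $\eta^{\gamma/q}$. The background changes the other diagonal entries by $O(\eta)$, and every off-diagonal entry is $O(\eta^{\gamma/q+\gamma/p})$. Our minimizers therefore satisfy
\begin{equation}\label{eq:upper}
P\le P_0+\Gamma\Big(\eta\prod_n\|y_n\|_p\Big)^\gamma+o(\eta^\gamma).
\end{equation}

\subsection{The first $K$ columns}
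By \eqref{eq:upper}, we may assume that $(\cC,A)$ converges to a decomposition of $\cT_0$ with penalty at most $P_0$. The support of a nonzero term of this limit is a product set inside $\bigcup_rQ_r$. Since the parts are disjoint in every mode, it lies in a single $Q_r$, and we say that the term has class $r$. Different classes use different columns.

Let $\bar c_r$ be the $q$-norm of the core entries of class $r$, and let $\bar s_{n,r}$ be the largest $p$-norm of a mode-$n$ column used by that class. Since $q\le\min(1,p)$, the function $\|\cdot\|_p^q$ is subadditive, so $w_r\le\bar c_r\prod_n\bar s_{n,r}$. By \eqref{eq:amgm},
\[
\sum_r\Big(\bar c_r^{\,q}+\sum_n\bar s_{n,r}^{\,p}\Big)\ge P_0 .
\]
Nothing else can contribute to the penalty of the limit. Each class thus uses exactly one column per mode, and all remaining columns and core entries vanish.

We may therefore permute the columns so that, for $r\le K$, the column $a_{n,r}$ tends to a positive multiple of $u_{n,r}$ and $c_{r\cdots r}$ tends to a positive number. Moreover,
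\[
\Lambda:=P-\sum_{r\le K}\Big(c_{r\cdots r}^q+\sum_n\|a_{n,r}\|_p^p\Big)\to0 .
\]
Take an index in $Q_r$ and replace its $n$th coordinate by a row $i\notin\supp u_{n,r}$. The resulting entry of $\cX$ is $O(\eta)$, and it is at least the entry of the term $(r,\dots,r)$. Hence
\begin{equation}\label{eq:leak}
a_{n,r}(i)=O(\eta)\qquad(r\le K,\ i\notin\supp u_{n,r}).
\end{equation}

\subsection{The last column}
At the index $\nu$, every term other than $(R,\dots,R)$ is $o(\eta)$. Indeed, one of its columns contributes $O(\eta)$ by \eqref{eq:leak}, and every other column contributes $o(1)$. Hence
\begin{equation}\label{eq:corner}
c_{R\cdots R}\prod_na_{n,R}(\nu_n)=(1+o(1))\eta .
\end{equation}
Put $\tilde a_{n,R}=a_{n,R}/a_{n,R}(\nu_n)$. We claim that $\tilde a_{n,R}\to y_n$.

A term with some index equal to $R$ is $O(\Lambda^{1/q+1/p})=o(\Lambda)$. Any other term, except $(r,\dots,r)$ itself, is $O(\eta)$ on $Q_r$ by \eqref{eq:leak}. Comparing entries on $Q_r$ gives
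\[
c_{r\cdots r}\prod_n\|a_{n,r}\|_p\ge w_r-O(\eta)-o(\Lambda).
\]
By \eqref{eq:amgm}, $P\ge P_0+(1-o(1))\Lambda-O(\eta)$. On the other hand, \eqref{eq:amgm} and \eqref{eq:corner} give
\[
\Lambda\ge c_{R\cdots R}^q+\sum_n\|a_{n,R}\|_p^p\ge(1-o(1))\,\Gamma\Big(\eta\prod_n\|\tilde a_{n,R}\|_p\Big)^\gamma .
\]
Since $\gamma<1$, comparison with \eqref{eq:upper} yields
\begin{equation}\label{eq:prod}
\prod_n\|\tilde a_{n,R}\|_p\le(1+o(1))\prod_n\|y_n\|_p .
\end{equation}
Each factor on the left is at least one, so each is bounded. We may assume $\tilde a_{n,R}\to y_n'\ge0$.

The mode-$n$ fiber of $\cX/\eta$ through $\nu$ lies in the range of $A_n$ and tends to $v_n$. Together with the first $K$ columns, it gives $R$ vectors that tend to a basis of $\operatorname{span}(u_{n,1},\dots,u_{n,K},v_n)$. These vectors eventually span the range of $A_n$, so $y_n'$ lies in that span. As $y_n'(\nu_n)=1$, we can write $y_n'=v_n-\sum_rz'_{n,r}u_{n,r}$. Nonnegativity forces $z'_{n,r}\le z_{n,r}$, so $y_n'\ge y_n$ entrywise. By \eqref{eq:prod}, $y_n'=y_n$ for every $n$.

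\subsection{The core}
For $r\le K$, let $\tilde a_{n,r}$ be the multiple of $a_{n,r}$ that agrees with $u_{n,r}$ at one fixed row of its support. The matrices $\tilde A_n$ with columns $\tilde a_{n,j}$ tend to $[u_{n,1},\dots,u_{n,K},y_n]$, which has full column rank. Write $\cX=\tk{\tilde\cC;\tilde A}$. The core $\tilde\cC$ is nonnegative and has the same support as $\cC$.

The slice $i_n=\nu_n$ of $\cX$ is $O(\eta)$, we have $\tilde a_{n,R}(\nu_n)=1$, and all the rescaled columns have nonzero limits. So every entry of $\tilde\cC$ with an index equal to $R$ is $O(\eta)$. With \eqref{eq:leak}, this shows that on $Q_r$ the term $(r,\dots,r)$ equals $w_ru_{1,r}\circ\cdots\circ u_{N,r}+O(\eta)$. Taking ratios along a fiber, and using \eqref{eq:leak} off the support, we get $\tilde a_{n,r}=u_{n,r}+O(\eta)$.

The pseudoinverses $\tilde A_n^\dagger$ converge, so $\tilde A_n^\dagger u_{n,r}=e_r+O(\eta)$ and $\tilde A_n^\dagger v_n\to z_n$. Applying them to $\cX=\cT_\eta+o(\eta)$ gives
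\[
\tilde\cC=\sum_{r\le K}w_r\,(e_r+O(\eta))\circ\cdots\circ(e_r+O(\eta))+\eta\,z_1\circ\cdots\circ z_N+o(\eta).
\]
If $\bj$ differs in at least two places from every $(r,\dots,r)$ with $r\le K$, the first sum is $O(\eta^2)$ at $\bj$. Since each $z_n$ is positive, $\tilde c_{\bj}>0$ eventually. The entries at $(r,\dots,r)$, $r\le K$, are positive too. At most $NK^2$ indices remain, which contradicts the choice of the sequence. \qed

\section{Proof of Theorem \ref{thm:local}}\label{app:local}
By Lemma~\ref{lem:exchange}(b), each $A_n$ has at most one positive column.

(a) Say that $r$ is \emph{matched} in mode $n$ if some nonzero column of $A_n$ makes an angle less than $\theta$ with $u_{n,r}$. A unit vector that vanishes in row $i$ has inner product at most $\sqrt{1-u_{n,r}(i)^2}\le\cos\theta$ with $u_{n,r}$. So only a positive column can match, and it matches at most one $r$. Hence some $r$ is matched in at most $N/R$ modes.

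For this $r$, let $\mathcal U=u_{1,r}\circ\cdots\circ u_{N,r}$ and $\alpha=(\cos\theta)^{N(1-1/R)}$. Each term $\cX_{\bj}$ satisfies $\langle\mathcal U,\cX_{\bj}\rangle\le\alpha\|\cX_{\bj}\|_F$. Nonnegativity gives $\sum_{\bj}\|\cX_{\bj}\|_F^2\le\|\cX\|_F^2$ and $\langle\mathcal U,\cM\rangle\ge w_r$. By the Cauchy--Schwarz inequality,
\[
\frac{w_{\min}}2\le\langle\mathcal U,\cX\rangle\le\alpha\sqrt{\|\cC\|_0}\,\|\cX\|_F\le\frac32\,\alpha\sqrt{\|\cC\|_0}\sum_lw_l ,
\]
which is the claimed bound.

(b) Suppose there is a sequence of local minimizers violating the bound, with $\cX\to\cM$. The normalized pairs $(\cG,B)$ of Section~\ref{sec:pen} are bounded. Passing to a limit along a subsequence, we obtain $\cM=\tk{\cG;B}$, where $\|\cG\|_0<2^{(N-1)(1-1/R)}$ and each $B_n$ has at most one positive column.

Every mode-$n$ matricization of $\cM$ has rank $R$. Hence $[u_{n,1},\dots,u_{n,R}]=B_nT_n$ for an invertible matrix $T_n$, and
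\[
\cG=\sum_rw_r\,T_1e_r\circ\cdots\circ T_Ne_r .
\]
If $T_ne_r$ has only one nonzero entry, then $u_{n,r}$ is a multiple of a positive column of $B_n$. This happens for at most one $r$ in each mode. So, for some $r$, the vector $T_ne_r$ has at least two nonzero entries in at least $(N-1)(1-1/R)$ of the modes $2,\dots,N$.

Because $T_1$ is invertible, the mode-$1$ fiber of $\cG$ at $(j_2,\dots,j_N)$ is nonzero whenever $\prod_{n\ge2}T_n(j_n,r)\ne0$. Thus $\|\cG\|_0\ge2^{(N-1)(1-1/R)}$, a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{cohen} J.~E. Cohen and V.~Leplat, \emph{Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models}, arXiv:2403.18517.
\bibitem{gillis} N.~Gillis, \emph{Sparse and unique nonnegative matrix factorization through data preprocessing}, J. Mach. Learn. Res., 13 (2012), pp.~3349--3386.
\bibitem{hood} J.~Hood and A.~Schein, \emph{The AL$\ell_0$CORE tensor decomposition for sparse count data}, arXiv:2403.06153.
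\bibitem{huang} K.~Huang, N.~D. Sidiropoulos, and A.~Swami, \emph{Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition}, IEEE Trans. Signal Process., 62 (2014), pp.~211--224.
\bibitem{kolda} T.~G. Kolda and B.~W. Bader, \emph{Tensor decompositions and applications}, SIAM Rev., 51 (2009), pp.~455--500.
\bibitem{morup} M.~M{\o}rup, L.~K. Hansen, and S.~M. Arnfred, \emph{Algorithms for sparse nonnegative Tucker decompositions}, Neural Comput., 20 (2008), pp.~2112--2131.
\bibitem{mu} T.~Mu, \emph{Sparsity induced identifiability in matrix tri-factorisation}, arXiv:2607.27507.
\bibitem{papa} E.~E. Papalexakis, N.~D. Sidiropoulos, and R.~Bro, \emph{From K-means to higher-way co-clustering: multilinear decomposition with sparse latent factors}, IEEE Trans. Signal Process., 61 (2013), pp.~493--506.
\bibitem{saha} S.~Saha, G.~Barbarino, and N.~Gillis, \emph{Identifiability of nonnegative Tucker decompositions, Part I: Theory}, arXiv:2505.12713.
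\bibitem{xu} Y.~Xu, \emph{Alternating proximal gradient method for sparse nonnegative Tucker decomposition}, Math. Program. Comput., 7 (2015), pp.~39--70; arXiv:1302.2559.
\bibitem{xuyin} Y.~Xu and W.~Yin, \emph{A globally convergent algorithm for nonconvex optimization based on block coordinate update}, arXiv:1410.1386.
\bibitem{zhou} G.~Zhou, A.~Cichocki, Q.~Zhao, and S.~Xie, \emph{Efficient nonnegative Tucker decompositions: algorithms and uniqueness}, arXiv:1404.4412.
\end{thebibliography}

\end{document}
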